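# DIMENSION-FREE SAMPLE COMPLEXITY OF THE PARETO SET OF A LIPSCHITZ, STRICTLY CONVEX STOCHASTIC MULTI-OBJECTIVE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnel and Collonge proved that, for strictly convex random objectives, the weakly Pareto sets of the Sample Average Approximation (SAA) converge almost surely to the true one in the Hausdorff-Pompeiu distance. Assuming in addition that the random objectives have a common Lipschitz constant, we determine how many samples a given accuracy requires. No differentiability is assumed.

For every modulus of strict convexity and every number $r\ge2$ of objectives, we give a sufficient sample size which does not depend on the number $n$ of variables. For $n\ge r$ we show that no estimator does better in the worst case, up to a squared logarithm and a constant factor in the accuracy. For moduli of power type $q>2$, the bounds agree up to constants. For strongly convex objectives, $n\ge r$ and small accuracy $\epsilon$, the sample complexity is of order $r\epsilon^{-2}\log(2/(r\epsilon))$ if $r\le1/\epsilon$. If $r>1/\epsilon$, it is $\epsilon^{-3}\log(2r\epsilon)$ up to a factor $\log^2(1/\epsilon)$. We also bound the error made when a Lipschitz criterion is optimized over the Pareto set.

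**Keywords:** Stochastic Multi-Objective Optimization, Sample Average Approximation, Optimization over a Pareto Set, Uniform Convexity, Minimax Rates

**AMS:** 90C29, 90C15, 90C25, 62C20.

## 1. Introduction

Suppose that several functions $f^1,\dots,f^r$ are to be minimized on a set $S$. A point of $S$ is

- a *Pareto solution* if no other point is at least as good for every objective and better for one of them,
- a *weakly Pareto solution* if no other point is better for every objective.

One way to select among these solutions is to minimize a further criterion over them. When the objectives are expectations known only through a sample, the feasible set of this selection problem must itself be estimated. The estimate should neither miss a part of the true set nor contain points far from it, so the relevant error is the Hausdorff-Pompeiu distance.

After the one-sided results of Fliege and Xu [10], Bonnel and Collonge [3, Theorems 4.2 and 4.3] showed that this error tends to zero almost surely for the SAA method, and that the optimal values converge. They assume that $S$ is compact and convex, and that the random objectives are continuous, strictly convex and dominated by an integrable function. Their theorem gives no rate.

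Several quantitative results have appeared since. Vogel [21] constructs confidence sets for efficient sets. Central limit theorems for the estimated efficient set are proved by Hunter and Pasupathy [11] for sufficiently regular strictly convex problems, and in [14] for quadratic ones. The bounds of [18] concern objective values, and those of [12] concern a stationarity residual. Wegel, Kovačević, Ţifrea and Yang [22] obtain upper and minimax lower bounds for Pareto points in models described by a parameter of the distribution, the risk being taken one weight vector at a time. For a single objective, dimension-free bounds for SAA are known [13, 15, 16].

To our knowledge, the sample complexity of the whole Pareto set has not been determined for nonsmooth strictly convex problems. One obstacle is that subdifferentials of random convex functions need not obey a uniform law of large numbers, even in the plane (Tian and Royset [19]).

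We add one hypothesis to those of [3], a common Lipschitz constant, and prove upper and lower bounds for every modulus of convexity. Two consequences can already be seen for strongly convex objectives. With two objectives, the optimal rate is $\sqrt{\log N/N}$, where $N$ is the sample size, so the rate $N^{-1/2}$ of the central limit theorems is not attainable in general. With very many objectives, the dependence on the accuracy is $\epsilon^{-3}$ up to logarithms, whereas applying a single-objective bound on a net of weights gives $\epsilon^{-4}$.

Two questions remain open. A squared logarithm separates our bounds for general moduli, and for strongly convex problems with very many objectives. Also, our lower bounds need at least as many variables as objectives.

Sections 2 and 3 contain the problems, the hypotheses and the tools. One tool is the random sampling of objectives, due to Beauzamy and Enflo [2] (see also [6]) and akin to Maurey's empirical method. Another is a deviation inequality obtained by the Gaussian perturbation technique of Catoni and Giulini [5].

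Section 4 proves the upper bound in the **decision space** (Theorem 4.1) by Dudley's chaining method. Nonnegative linearization errors are used as in [4]. The main point is that, along a direction in which a sample objective descends, subgradients belonging to nearby weights are close in empirical mean square.

Section 5 treats optimal values and the **outcome space**.

Section 6 proves the lower bound for arbitrary estimators (Theorem 6.1), and Section 7 gives a fixed planar problem whose error is almost surely of order $\sqrt{\log N/N}$. These constructions attach independent random signs to many affine pieces, a device related to those of Feldman [8] and of [1, 19].

## 2. Problem Statement

Let $\xi$ be a random vector with law $P$, let $S\subset\mathbb R^n$ and let $r\ge2$. For $j=0,\dots,r$ and $x\in S$, let $F^j(x,\cdot)$ be integrable. Given a sample $\xi^1,\dots,\xi^N$, we write $PY$ for the expectation of $Y(\xi)$ and $P_NY=N^{-1}\sum_iY(\xi^i)$. Put
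$$f^j(x)=PF^j(x,\cdot),\qquad \hat f^j(x)=P_NF^j(x,\cdot).$$

Let $E$ and $E^w$ be the Pareto and weakly Pareto sets of $f=(f^1,\dots,f^r)$ on $S$. Let $E_N$ and $E_N^w$ be those of $\hat f=(\hat f^1,\dots,\hat f^r)$. As in [3], we consider
$$(D)\quad V=\min_{x\in E^w}f^0(x),\qquad\qquad (D_N)\quad V_N=\min_{x\in E^w_N}\hat f^0(x),$$
and, for a function $u:\mathbb R^r\to\mathbb R$,
$$(O)\quad U=\inf_{x\in E}u(f(x)),\qquad\qquad (O_N)\quad U_N=\inf_{x\in E_N}u(\hat f(x)).$$

The norm $\|\cdot\|$ is Euclidean and $\mathbb H$ is the associated Hausdorff-Pompeiu distance. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. A subscript $q$ allows dependence on $q$. A statement holds "with probability at least $1-\delta$" if it holds on a measurable event of at least that probability.

## 3. Preliminaries

**Definition 3.1.** The *modulus of convexity* of a convex function $g$ on $S$ is
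$$\omega_g(t)=\inf\left\{\frac{\theta g(x)+(1-\theta)g(y)-g(\theta x+(1-\theta)y)}{\theta(1-\theta)}:\ x,y\in S,\ \|x-y\|=t,\ 0<\theta<1\right\},$$
with $\inf\emptyset=+\infty$. A *gauge* is a continuous function $\varphi$ on $[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(t)/t$ is positive and nondecreasing for $t>0$. Its inverse is denoted by $\psi$, so that $\psi(s)/s$ is nonincreasing.

We use the following hypotheses.

$(A_1)$ The set $S$ is nonempty, compact and convex, and the sample is i.i.d. with law $P$.

$(A_2)$ For $j=1,\dots,r$, the function $F^j(\cdot,\xi)$ is almost surely convex and $1$-Lipschitz on $S$.

$(A_3)$ The gauge $\varphi$ satisfies $P\,\omega_{F^j(\cdot,\xi)}(t)\ge t\varphi(t)$ for all $t>0$ and $j=1,\dots,r$.

Any common Lipschitz constant reduces to $1$ by scaling. The modulus in $(A_3)$ is measurable in $\xi$, because the infimum can be taken over a countable set. Strong convexity with parameter $2\mu$ gives $\varphi(t)=\mu t$.

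**Remark 3.1.** Under $(A_1)$ and $(A_2)$, the almost sure strict convexity assumed in [3] implies $(A_3)$ for some gauge. Indeed, the quotient in Definition 3.1 is at least half its value at $\theta=1/2$. By compactness, $\omega_g(t)>0$ for $t>0$ when $g$ is continuous and strictly convex. Moreover, $\omega_g(t)/t^2$ is nondecreasing [23, Proposition 3.5.1]. One may therefore take
$$\varphi(t)=\int_0^t\min\Big\{1,\ \min_j s^{-2}P\,\omega_{F^j(\cdot,\xi)}(s)\Big\}\,ds .$$

The modulus of an average is at least the average of the moduli. If $g$ is $1$-Lipschitz and $t\le\operatorname{diam}S$, then $\omega_g(t)\le2t$. Finally, if $g\ge g(x)+\langle a,\cdot-x\rangle$ on the segment $[x,y]$, then letting the intermediate point tend to $x$ in Definition 3.1 gives
$$g(y)\ge g(x)+\langle a,y-x\rangle+\omega_g(\|y-x\|).\tag{1}$$

Let $\Delta$ be the unit simplex of $\mathbb R^r$. For $\lambda\in\Delta$ put $F_\lambda=\sum_{j=1}^r\lambda_jF^j$, and define $f_\lambda$ and $\hat f_\lambda$ likewise. Under $(A_1)$–$(A_3)$, the function $f_\lambda$ has a unique minimizer $x_\lambda$ on $S$. Let $\hat X_\lambda$ be the set of minimizers of $\hat f_\lambda$.

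The weakly Pareto solutions of a convex problem are exactly the minimizers of its weighted sums [7]. Also, each $\hat X_\lambda$ meets $E_N$, as one sees by minimizing $\sum_{j=1}^r\hat f^j$ over it. Hence $E=E^w=\{x_\lambda:\lambda\in\Delta\}$, and
$$\max\{\mathbb H(E^w_N,E^w),\,\mathbb H(E_N,E)\}\le R_N:=\sup\{\|\hat x-x_\lambda\|:\lambda\in\Delta,\ \hat x\in\hat X_\lambda\}.\tag{2}$$

For an integer $m\ge1$, let $\Delta_m=\Delta\cap m^{-1}\mathbb Z^r$ and
$$L(m)=\log|\Delta_m|=\log\binom{m+r-1}{m}.$$
The function $L$ is increasing and subadditive, and $L(1)=\log r$. The usual binomial estimates give
$$L(m)\asymp m\log(2r/m)\quad(m\le r),\qquad L(m)\asymp r\log(2m/r)\quad(m\ge r).\tag{3}$$

**Definition 3.2.** Let $\epsilon>0$ be such that $\gamma:=\varphi(\epsilon)\le1/2$. For real $m\ge1$ put
$$\rho(m)=\psi(m^{-1/2}),\qquad p(m)=\frac{\rho(m)}{\epsilon\sqrt m},$$
and let
$$\Theta=\max_{m\in\mathbb N,\ 1\le m\le\gamma^{-2}}L(m)\min\{1,p(m)\}.$$

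The quantity $\Theta$ depends only on $\varphi$, $\epsilon$ and $r$. The properties of $\psi$ give
$$\sqrt m\,p(m)\ \text{is nonincreasing},\quad m\,p(m)\ \text{is nondecreasing},\quad p(1)\ge1,\quad p(\gamma^{-2})=\gamma.\tag{4}$$
In particular, $p(m)\ge1/m$ and $\Theta\ge\log r$.

**Remark 3.2.** Consider a *power gauge* $\varphi(t)=\mu t^{q-1}$, with $q\ge2$. Put $m_*=\gamma^{-2/q}$ and $a=q/(2q-2)\in(1/2,1]$. Then $p(m)=(m_*/m)^a$, and (3) gives
$$\Theta\asymp_q\begin{cases}r\log(2m_*/r),& r\le m_*,\\ r\,(m_*/r)^a,& q>2,\ m_*\le r\le\gamma^{-2},\\ \gamma^{-1}\log(2r\gamma^2),& q>2,\ r\ge\gamma^{-2},\\ \gamma^{-1}\log(2r\gamma),& q=2,\ r\ge m_*=\gamma^{-1}.\end{cases}\tag{5}$$

**Lemma 3.1.** *Let $S$ be compact and convex. Let $g(x,\zeta)$ be an integrable random function, convex and $1$-Lipschitz in $x\in S$, and let $x^*$ minimize $\mathbb Eg(\cdot,\zeta)$ on $S$. There is a measurable $G(\zeta)$ with $\mathbb EG=0$, $\|G\|\le2$ and $\mathbb E\|G\|^2\le1$ such that, almost surely,*
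$$g(y,\zeta)\ge g(x^*,\zeta)+\langle G(\zeta),y-x^*\rangle\quad\text{for all }y\in S.$$

*Proof.* Extend $g$ to $\mathbb R^n$ by $\inf_{y\in S}\{g(y,\zeta)+\|x-y\|\}$. The extension is convex and $1$-Lipschitz. By optimality, some subgradient $a$ of its expectation at $x^*$ satisfies $\langle a,y-x^*\rangle\ge0$ on $S$. Every subgradient of a finite convex expectation function is the expectation of a measurable selection of subgradients [17, Theorem 7.47]. Thus $a=\mathbb EG'$ for such a selection, and $\|G'\|\le1$. Take $G=G'-a$. □

An *$m$-sample from $\lambda\in\Delta$* is the random vector $\nu\in\Delta_m$ of frequencies of $m$ independent indices drawn with law $\lambda$.

**Lemma 3.2.** *Assume $(A_1)$–$(A_3)$ and let $\lambda\in\Delta$.*

*(i) An $m$-sample $\nu$ from $\lambda$ satisfies*
$$\mathbb E\|x_\nu-x_\lambda\|\le2\rho(m),\qquad \mathbb E[f_\nu(x_\lambda)-f_\nu(x_\nu)]\le2\epsilon\,p(m).$$

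*(ii) Suppose that $m>5\gamma^{-2}$ and that $\omega_{\hat f^j}(\epsilon)\ge\epsilon\gamma/2$ for $j=1,\dots,r$. For every $\hat x\in\hat X_\lambda$, there is $\nu\in\Delta_m$ such that $\|x_\nu-x_\lambda\|<\epsilon$ and every point of $\hat X_\nu$ is within $\epsilon$ of $\hat x$.*

*Proof.* Apply Lemma 3.1 to $f^j$, with the index $j$ drawn from $\lambda$, and average over the $m$ draws. This gives a subgradient $\bar G$ of $f_\nu$ at $x_\lambda$, relative to $S$, with $\mathbb E\|\bar G\|^2\le1/m$. With $t=\|x_\nu-x_\lambda\|$, inequality (1) yields
$$0\le f_\nu(x_\lambda)-f_\nu(x_\nu)\le t\|\bar G\|-t\varphi(t).$$
Hence $t\le\psi(\|\bar G\|)\le\rho(m)\max\{1,Z\}$, where $Z=\sqrt m\|\bar G\|$. Both $\max\{1,Z\}$ and $Z\max\{1,Z\}$ have expectation at most $2$, which proves (i).

For (ii), the same construction gives a subgradient $\hat G$ of $\hat f_\nu$ at $\hat x$ with $\mathbb E\|\hat G\|^2\le1/m$. By Chebyshev's inequality, some realization has both $\|\bar G\|<\gamma$ and $\|\hat G\|<\gamma/2$. The first bound gives $t<\epsilon$. By the second and (1), $\hat f_\nu(y)>\hat f_\nu(\hat x)$ whenever $y\in S$ and $\|y-\hat x\|=\epsilon$. By convexity, $\hat f_\nu$ has no minimizer at distance $\epsilon$ or more from $\hat x$. □

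In the next lemma it matters that the second moment is the empirical one.

**Lemma 3.3.** *Let $W(\xi)\in\mathbb R^n$ satisfy $PW=0$ and $\|W\|\le4$. Let $0<\eta\le1/16$ and $t>0$. With probability at least $1-e^{-t}$, every unit vector $v$ satisfies*
$$P_N\langle W,v\rangle\le\eta\,P_N\big(\langle W,v\rangle^2\big)+\frac t{\eta N}+\frac8{\sqrt N}.$$

*Proof.* Every real $s$ satisfies
$$e^{s-s^2}\le1+s+(|s|-\tfrac12)_+.$$
For $s\ge-1/2$ this follows from $\log(1+s)\ge s-s^2$. For $s<-1/2$ the left side is at most $e^{-3/4}<1/2$.

For $\theta\in\mathbb R^n$, put $s_\theta=\eta\langle W,\theta\rangle$ and
$$Z(\theta)=N\big[P_N(s_\theta-s_\theta^2)-P(|s_\theta|-\tfrac12)_+\big].$$
By independence, $e^{Z(\theta)}$ has expectation at most $1$. Let $\pi_v$ be the Gaussian law with mean $v$ and covariance $\tau I$. By Markov's inequality, $\int e^Zd\pi_0\le e^t$ with probability at least $1-e^{-t}$. On this event, Jensen's inequality gives, for all unit $v$,
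$$\int Z\,d\pi_v\le t+\int\log\frac{d\pi_v}{d\pi_0}\,d\pi_v=t+\frac1{2\tau}.$$

Under $\pi_v$ we have $s_\theta=s_v+\zeta$, where $\zeta$ is centered with variance at most $16\eta^2\tau$. Since $|s_v|\le1/4$,
$$(|s_\theta|-\tfrac12)_+\le(|\zeta|-\tfrac14)_+\le\zeta^2.$$
Consequently
$$P_N(s_v-s_v^2)\le32\eta^2\tau+\frac tN+\frac1{2\tau N}.$$
Take $\tau=1/(8\eta\sqrt N)$ and divide by $\eta$. □

We also use Chernoff's bounds. If $0\le Y\le b$, each of the inequalities
$$P_NY\le2PY+bt/N,\qquad P_NY\ge\tfrac35PY-bt/N\tag{6}$$
holds with probability at least $1-e^{-t}$. They follow from $e^s\le1+2s$ and $e^{-s}\le1-\frac35s$ on $[0,1]$.

## 4. Results in the Decision Space $\mathbb R^n$

The following is our main upper bound.

**Theorem 4.1.** *Assume $(A_1)$–$(A_3)$. Let $\gamma=\varphi(\epsilon)\in(0,1/2]$ and $0<\delta<1$. Let $T$ be any one of the following:*

1. *$T=\Theta\log^2(1/\gamma)$;*
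2. *$T=r\log(1/\gamma)$;*
3. *$T=C_q\Theta$, provided that $\varphi(t)=\mu t^{q-1}$ with either $q>2$, or $q=2$ and $r\le1/\gamma$.*

*If*
$$N\ge C\gamma^{-2}\big(T+\log(1/\delta)\big),$$
*then $R_N\le3\epsilon$ with probability at least $1-\delta$. In particular, with this probability,*
$$\mathbb H(E_N^w,E^w)\le3\epsilon\quad\text{and}\quad\mathbb H(E_N,E)\le3\epsilon.$$

The three cases come from one lemma. Put $A=2^{12}$. A *chain* is a sequence of powers of two $m_k=2^km_0$, $0\le k\le K$, such that
$$p(m_0)\le1,\qquad A\gamma^{-2}\le m_K<2A\gamma^{-2}.$$
The value $K=0$ is allowed. Write $p_k=p(m_k)$ and
$$\Gamma=\sqrt{L(m_0)}+K+\sum_{k=1}^K\sqrt{p_kL(m_k)}.$$

**Lemma 4.1.** *Assume $(A_1)$–$(A_3)$. If $N\ge C\gamma^{-2}(\Gamma^2+\log(1/\delta))$ for some chain, then $R_N\le3\epsilon$ with probability at least $1-\delta/2$.*

*Proof.* We may assume that $\epsilon\le\operatorname{diam}S$.

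*Step 1: parameters.* By (4),
$$p_k\le2^{-k/2},\qquad p_{k-1}\le2p_k,\qquad \frac\gamma{2A}\le p_K\le\frac\gamma{64}.$$
Put $t_k=3L(m_k)+k+\log(16/\delta)$. Let $c_0>0$ be a small absolute constant. If $C$ is large enough, the hypothesis on $N$ implies
$$\frac1{\sqrt N}\Big(\sqrt{t_0}+K+\sum_{k=1}^K\sqrt{p_kt_k}\Big)\le c_0\gamma.\tag{7}$$
Set $\eta_0=\sqrt{t_0/N}$, and $\eta_k=\sqrt{t_k/(p_kN)}$ for $k\ge1$. From (7) and the lower bound on $p_K$,
$$\eta_0\le c_0,\qquad\sum_{k=1}^K\eta_k\le2Ac_0,\qquad \frac{t_K}N\le2Ac_0^2\gamma.\tag{8}$$

*Step 2: a good event.* For $\nu\in\Delta_{m_K}$, let $G_\nu(\xi)$ be given by Lemma 3.1 for $F_\nu$ at $x_\nu$. Note that $\Delta_{m_k}\subset\Delta_{m_K}$. The linearization error
$$B_\nu(y,\xi)=F_\nu(y,\xi)-F_\nu(x_\nu,\xi)-\langle G_\nu(\xi),y-x_\nu\rangle$$
lies in $[0,3\|y-x_\nu\|]$ and has mean $f_\nu(y)-f_\nu(x_\nu)$.

For $\lambda\in\Delta_{m_K}$, let $\nu_0,\dots,\nu_K$ be independent, $\nu_k$ being an $m_k$-sample from $\lambda$. In this proof, $\mathbb E$ acts on these auxiliary variables only. Put
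$$Y_{\lambda,k}(\xi)=\mathbb EB_{\nu_k}(x_\lambda,\xi).$$
By Lemma 3.2(i), $0\le Y_{\lambda,k}\le6\epsilon p_k\sqrt{m_k}$ and $PY_{\lambda,k}\le2\epsilon p_k$.

Consider the following three properties.

(a) $\omega_{\hat f^j}(\epsilon)\ge\epsilon\gamma/2$ for $j=1,\dots,r$.

(b) $P_NY_{\lambda,k}\le5\epsilon p_k$ for all $\lambda\in\Delta_{m_K}$ and $0\le k\le K$.

(c) The conclusion of Lemma 3.3 holds with $(\eta_0,t_0)$ for $W=-G_\nu$, for all $\nu\in\Delta_{m_0}$. For $1\le k\le K$, it holds with $(\eta_k,t_k)$ for $W=G_{\nu'}-G_\nu$, for all $\nu'\in\Delta_{m_{k-1}}$ and $\nu\in\Delta_{m_k}$.

For (a), apply (6) with $t=t_0$ to $\omega_{F^j(\cdot,\xi)}(\epsilon)\in[0,2\epsilon]$, and use $(A_3)$ and (8). For (b), apply (6) with $t=t_K$, noting that $\sqrt{m_K}\,t_K/N\le(2A)^{3/2}c_0^2$. For (c), all $\eta_k$ are at most $1/16$ by (8). Thus, for small $c_0$, the probability that one of the properties fails is at most
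$$re^{-t_0}+(K+1)e^{L(m_K)-t_K}+\sum_{k=0}^Ke^{2L(m_k)-t_k}\le\delta/2.$$
From now on we fix a sample satisfying (a), (b) and (c).

*Step 3: descent controls second moments.* We claim that
$$\|\hat x-x_\lambda\|\le\epsilon\quad\text{for all }\lambda\in\Delta_{m_K}\text{ and }\hat x\in\hat X_\lambda.\tag{9}$$
Suppose that this fails for some $\lambda$ and $\hat x$. Put $x=x_\lambda$, and let $y=x+\epsilon v$, with $\|v\|=1$, lie on the segment $[x,\hat x]$. For $\nu\in\Delta$ define
$$h_\nu(\xi)=\frac{F_\nu(y,\xi)-F_\nu(x,\xi)}\epsilon\in[-1,1].$$
The point $y$ minimizes $\hat f_\lambda$ on $[x,y]$. Hence (1) and (a) give $P_Nh_\lambda\le-\gamma/2$.

Omitting the argument $\xi$, put
$$D_\nu=h_\nu-\langle G_\nu,v\rangle=\frac{B_\nu(y)-B_\nu(x)}\epsilon.$$
We have $|D_\nu|\le3$. Since $B_\nu\ge0$, we also have $|D_\nu|\le D_\nu+2B_\nu(x)/\epsilon$. Therefore
$$D_\nu^2\le3D_\nu+6B_\nu(x)/\epsilon.\tag{10}$$

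Define
$$b_k=-\mathbb EP_N\langle G_{\nu_k},v\rangle,\qquad d_k=\mathbb EP_N\big[(h_\lambda-\langle G_{\nu_k},v\rangle)^2\big].$$
For each $\xi$, the variable $h_{\nu_k}(\xi)$ has mean $h_\lambda(\xi)$ and variance at most $1/m_k\le p_k$. With (10) and (b), this gives
$$0\le d_k\le2p_k+6(P_Nh_\lambda+b_k)+\frac{12}\epsilon P_NY_{\lambda,k}\le6b_k-3\gamma+62p_k.\tag{11}$$
Since $62p_K\le\gamma$, it follows that
$$b:=\max_{0\le k\le K}b_k\ge b_K\ge\gamma/3.$$

*Step 4: chaining.* Average the inequalities in (c) over the auxiliary variables. At the first level this gives $b_0\le13\sqrt{t_0/N}$. For $k\ge1$, using (11) and $p_{k-1}\le2p_k$, it gives
$$\begin{aligned}b_k-b_{k-1}&\le2\eta_k(d_k+d_{k-1})+\frac{t_k}{\eta_kN}+\frac8{\sqrt N}\\&\le24\eta_kb+373\sqrt{\frac{p_kt_k}N}+\frac8{\sqrt N}.\end{aligned}$$
Sum up to an index at which $b$ is attained. By (7) and (8),
$$b\le48Ac_0\,b+373c_0\gamma.$$
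For small $c_0$ this contradicts $b\ge\gamma/3$, and (9) is proved.

*Step 5: arbitrary weights.* Let $\lambda\in\Delta$ and $\hat x\in\hat X_\lambda$. Take $\nu\in\Delta_{m_K}$ from Lemma 3.2(ii), and any $\hat y\in\hat X_\nu$. By (9),
$$\|\hat x-x_\lambda\|\le\|\hat x-\hat y\|+\|\hat y-x_\nu\|+\|x_\nu-x_\lambda\|\le3\epsilon.\qquad\square$$

*Proof of Theorem 4.1.* By (2) and Lemma 4.1, it suffices to find a chain with $\Gamma^2\le CT$.

*Case 1.* Let $m_0$ be the least power of two with $p(m_0)\le1$. By (4), $p_0\ge1/2$. If $m_k\le\gamma^{-2}$, then $p_kL(m_k)\le\Theta$. For the other $k$, comparison with $\lfloor\gamma^{-2}\rfloor$ and subadditivity of $L$ give $p_kL(m_k)\le4A\Theta$. Hence
$$\Gamma\le C(K+1)\sqrt\Theta\le C\log(1/\gamma)\sqrt\Theta.$$

*Case 2.* Take $K=0$. Then $\Gamma^2=L(m_K)\le r\log(m_K+1)\le Cr\log(1/\gamma)$.

*Case 3.* We use the notation of Remark 3.2. If $r<\sqrt{m_*}$, then $r\log(1/\gamma)\le C_q\Theta$ by (5), and Case 2 applies.

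Otherwise take the chain of Case 1, for which $m_*\le m_0<2m_*$. Here $\Theta\ge c\min\{r,m_*\}\ge c\sqrt{m_*}$, so $K\le C_q\sqrt\Theta$. Let $\bar m$ be the point of $[m_*,\gamma^{-2}]$ nearest to $r$. By (3) and (5),
$$p_kL(m_k)\le C_q\Theta\,\log(2s)\times\begin{cases}s^{-a},&s=m_k/\bar m\ge1,\\ s^{-(1-a)},&s=\bar m/m_k>1.\end{cases}$$
When $r>\gamma^{-2}$, the first line holds because $s<2A$. The second line occurs only if $r>m_*$, and then $q>2$ and $a<1$. The square roots of these bounds are therefore summable over the dyadic values of $s$, and $\Gamma\le C_q\sqrt\Theta$. □

**Corollary 4.1.** *Under $(A_1)$–$(A_3)$, almost surely, for all large $N$,*
$$\mathbb H(E^w_N,E^w)\le3\psi\Big(C\sqrt{r\log N/N}\Big).$$

*Proof.* Apply Case 2 with $\gamma=C\sqrt{r\log N/N}$ and $\delta=N^{-2}$, and then the Borel-Cantelli lemma. □

By Remark 3.1, this gives a rate in [3, Theorem 4.2] for every problem of that theorem whose random objectives have a common Lipschitz constant.

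## 5. Results in the Outcome Space $\mathbb R^r$

Our hypotheses allow an arbitrary integrable random constant to be added to each objective. This affects the values but not the Pareto sets. We therefore fix a point $x_0\in S$ and keep the sampling error at $x_0$ as a separate term. Write $e_N^j=\hat f^j-f^j$.

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.1, including the bound on $N$. Suppose that $F^0(\cdot,\xi)$ is almost surely $1$-Lipschitz, not necessarily convex. With probability at least $1-\delta$, the following hold together.*

1. *$|V_N-V|\le8\epsilon+|e^0_N(x_0)|$.*
2. *Every solution of $(D_N)$ is within $3\epsilon$ of a point $x\in E^w$ with $f^0(x)\le V+16\epsilon$.*
3. *For the maximum norm, the Hausdorff-Pompeiu distance between $\hat f(E_N)$ and $f(E)$ is at most $8\epsilon+\max_{1\le j\le r}|e_N^j(x_0)|$. The same bound holds for $|U_N-U|$ if $u$ is $1$-Lipschitz for that norm.*

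*Proof.* Use the chain chosen in the proof of Theorem 4.1. For fixed $j,x,y$, Hoeffding's inequality gives
$$|e_N^j(x)-e_N^j(y)|\le\|x-y\|\sqrt{2t/N}$$
with probability at least $1-2e^{-t}$. For $j=0,\dots,r$, apply this with $t=t_0$ to the pairs $(x_0,x_\nu)$, $\nu\in\Delta_{m_0}$. Apply it with $t=t_k$ to the pairs $(x_{\nu'},x_\nu)$, $\nu'\in\Delta_{m_{k-1}}$, $\nu\in\Delta_{m_k}$. The total probability of failure is at most
$$2(r+1)\sum_ke^{2L(m_k)-t_k}\le\delta/2.$$
So with probability at least $1-\delta$, all these inequalities hold and $R_N\le3\epsilon$.

Let $\lambda\in\Delta$. By Lemma 3.2(i), there are $\nu_k\in\Delta_{m_k}$ with $\|x_{\nu_k}-x_\lambda\|\le2\rho(m_k)$. Then
$$\|x_{\nu_k}-x_{\nu_{k-1}}\|\le5\rho(m_k)\le C\epsilon\gamma^{-1}\sqrt{p_k}.$$
Since $t\varphi(t)\le2t$ for $t\le\operatorname{diam}S$, we also have $\operatorname{diam}S\le\psi(2)\le2\epsilon/\gamma$. Summing along the chain and using (7), with $c_0$ small, we get $|e_N^j(x_{\nu_K})-e_N^j(x_0)|\le\epsilon$.

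The function $e_N^j$ is $2$-Lipschitz and $\rho(m_K)\le\epsilon$, so $|e_N^j(x_\lambda)-e_N^j(x_0)|\le5\epsilon$. Together with $R_N\le3\epsilon$, this gives
$$|\hat f^j(\hat x)-f^j(x_\lambda)-e_N^j(x_0)|\le8\epsilon\qquad(0\le j\le r,\ \lambda\in\Delta,\ \hat x\in\hat X_\lambda).$$
Assertions 1 and 3 now follow from the scalarization facts preceding (2). Finally, if $\hat x\in\hat X_\lambda$ solves $(D_N)$, then
$$f^0(x_\lambda)\le V_N-e_N^0(x_0)+8\epsilon\le V+16\epsilon,$$
which proves assertion 2. □

## 6. Lower Bounds

An *estimator* is a measurable function of the sample. It may use $S$ and the functions $F^j$, but not $P$. Estimators of $E^w$ take nonempty compact values.

**Theorem 6.1.** *Let $\varphi$ be any gauge, let $\gamma=\varphi(\epsilon)\in(0,1/2]$ and let $n\ge r\ge2$. There are a set $S\subset\mathbb R^n$, objectives $F^1,\dots,F^r$, a deterministic linear $1$-Lipschitz criterion $F^0$, and finitely many laws, each satisfying $(A_1)$–$(A_3)$, with the following property. If*
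$$N\le c\,\gamma^{-2}\Theta,$$
*then every estimator of $E^w$ has Hausdorff-Pompeiu error at least $2^{-19}\epsilon$, with probability at least $3/8$, under one of these laws. The same holds for the absolute error of every estimator of $V$.*

We first build the deterministic part of the objectives. Let $Z\subset\mathbb R^r$ be the hyperplane of vectors with zero sum. Let $a_j$ be the orthogonal projection of the $j$-th basis vector on $Z$, and put $Q=\operatorname{conv}\{a_1,\dots,a_r\}$. Then $0\in Q$. The decision variable is $x=(z,s)\in Z\times\mathbb R$, and this space embeds isometrically in $\mathbb R^n$. Put
$$\Phi_\kappa(w)=\int_0^{\|w\|}\varphi(\kappa t)\,dt,\qquad\Psi(z,s)=\Phi_{64}(z)+\Phi_{2^{18}}(s),$$
$$S=\{(z,s):\|z\|\le\psi(1)/64,\ |s|\le2^{-18}\psi(1)\},\qquad\sigma=2^{-18}\epsilon.$$

**Lemma 6.1.** *On $S$, the function $\Psi$ is convex and $\sqrt2$-Lipschitz, and $\omega_\Psi(t)\ge4t\varphi(t)$.*

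*Proof.* The Lipschitz bound follows from the choice of $S$. We have $\nabla\Phi_\kappa(w)=\beta(\|w\|)w$, where $\beta(t)=\varphi(\kappa t)/t$, with $\beta(0)=0$, is nondecreasing. Let $\beta$ and $\beta'$ be its values at $\|w\|$ and $\|w'\|$, and let $t=\|w-w'\|$. One of these two norms is at least $t/2$, so
$$\langle\nabla\Phi_\kappa(w)-\nabla\Phi_\kappa(w'),w-w'\rangle=\frac{\beta+\beta'}2t^2+\frac{\beta-\beta'}2(\|w\|^2-\|w'\|^2)\ge t\varphi(\kappa t/2).$$
If $\|x-y\|=t$, one of the two components of $x-y$ has norm at least $t/\sqrt2$. Hence
$$\langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle\ge t\varphi(16t).$$
With $\chi(\theta)=\Psi(y+\theta(x-y))$, the quotient in Definition 3.1 equals
$$\int_0^1\big[\chi'(\theta+\tau(1-\theta))-\chi'(\theta-\tau\theta)\big]d\tau\ge\int_0^1t\varphi(16\tau t)\,d\tau\ge\frac t2\varphi(8t)\ge4t\varphi(t).\qquad\square$$

**Lemma 6.2.** *Let $\gamma\le p\le1$. Let $z_1,\dots,z_M\in Z$ have norm at most $\psi(1)/64$, and let $T_1,\dots,T_M$ be affine $1$-Lipschitz functions on $Z$. Suppose that, for every $k$,*
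$$\nabla\Phi_{64}(z_k)+p\nabla T_k\in Q,\qquad T_k(z_k)>\sigma.\tag{12}$$
*Suppose also that one of the following holds:*

*(i) $T_l(z_k)<-\sigma$ for all $l\ne k$;*

*(ii) $p=1$ and $T_k(z_k)-T_l(z_k)>2\sigma$ for all $l\ne k$.*

*Then the conclusion of Theorem 6.1 holds for $N\le p\gamma^{-2}\log(1+M/4)$.*

*Proof.* For $\xi\in\{-1,0,1\}^M$ put
$$g(x,\xi)=\max\Big\{0,\ \max_k\big(|\xi_k|T_k(z)-\xi_ks\big)\Big\},$$
$$F^j(x,\xi)=\tfrac14\big(\Psi(x)+g(x,\xi)-\langle a_j,z\rangle\big),\qquad F^0(x,\xi)=-s.$$
By Lemma 6.1 and $2\sqrt2+1<4$, the hypotheses $(A_1)$–$(A_3)$ hold for every law of $\xi$.

Under the law $\Pi_0$, the coordinates of $\xi$ are independent and take each of the values $\pm1$ with probability $p/2$. The law $\Pi_k$ differs only in that $\xi_k=\pm1$ with probability $(p\pm\gamma)/2$.

Under $\Pi_0$, each $f_\lambda$ is strictly convex and even in $s$. Hence $E^w\subset\{s=0\}$ and $V=0$.

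In both cases (i) and (ii), almost surely, $g=|\xi_k|T_k(z)-\xi_ks$ near the point $(z_k,\sigma)\in S$. Under $\Pi_k$ we therefore have, near this point,
$$4f_\lambda(z,s)=\Psi(z,s)+pT_k(z)-\gamma s-\Big\langle\sum_j\lambda_ja_j,z\Big\rangle.$$
The derivative in $s$ vanishes at $\sigma$, because $\varphi(2^{18}\sigma)=\gamma$. By (12), the gradient in $z$ vanishes at $z_k$ for some $\lambda\in\Delta$. Thus $(z_k,\sigma)\in E^w$ and $V\le-\sigma$.

We finish with the standard second moment argument (see [20, Chapter 2]). Under $\Pi_0$, the likelihood ratios
$$\prod_{i=1}^N(1+\gamma\xi_k^i/p),\qquad k=1,\dots,M,$$
are independent, with mean $1$ and variance $(1+\gamma^2/p)^N-1\le M/4$. Their average has variance at most $1/4$. So the total variation distance between $\Pi_0^{\otimes N}$ and $M^{-1}\sum_{k=1}^M\Pi_k^{\otimes N}$ is at most $1/4$.

Given an estimator $\hat V$, the test which rejects $\Pi_0$ when $\hat V\le-\sigma/2$ must therefore err with probability at least $3/8$ under one of the laws. When it errs, $|\hat V-V|\ge\sigma/2$. Given an estimator $\hat E$ of $E^w$, apply this to $\hat V=\min_{\hat E}(-s)$, whose error is at most $\mathbb H(\hat E,E^w)$. □

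*Proof of Theorem 6.1.* We apply Lemma 6.2 in two ways.

*First construction.* Let $m\le\gamma^{-2}$ be a positive integer with $m=1$ or $m\le r/8$. Take a maximal family $J_1,\dots,J_M$ of $m$-element subsets of $\{1,\dots,r\}$ whose pairwise intersections have at most $m/2$ elements. If $m=1$, then $M=r$. In general, a uniformly chosen $m$-element subset shares more than $m/2$ elements with a given one with probability at most $2^m(m/r)^{m/2}$. Hence $M\ge(r/(4m))^{m/2}$. In both cases, $\log(1+M/4)\ge cL(m)$.

The points $u_k=m^{-1}\sum_{j\in J_k}a_j$ belong to $Q$ and have the same norm $\alpha$, where
$$\alpha^2=\frac1m-\frac1r\in\Big[\frac1{2m},1\Big].$$
The unit vectors $w_k=u_k/\alpha$ satisfy $\langle w_k,w_l\rangle\le1/2$ for $k\ne l$. Put
$$p=\min\{1,p(m)\},\qquad R=\frac{\psi(\alpha/2)}{64},\qquad z_k=Rw_k,\qquad T_k(z)=\frac\epsilon{4\rho(m)}\Big(\langle w_k,z\rangle-\frac34R\Big).$$

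Since $m\le\gamma^{-2}$, we have $p\ge\gamma$ and $\rho(m)\ge\epsilon$, so $T_k$ is $1$-Lipschitz. Next, $\nabla\Phi_{64}(z_k)=u_k/2$ and $p\|\nabla T_k\|\le1/(4\sqrt m)\le\alpha/2$. The vector in (12) thus lies in $[0,u_k]\subset Q$. Finally, $R\ge\rho(m)/256$ gives
$$T_k(z_k)\ge2^{-12}\epsilon,\qquad T_l(z_k)\le-2^{-12}\epsilon\quad(l\ne k).$$
Lemma 6.2(i) yields the conclusion for
$$N\le c\gamma^{-2}L(m)\min\{1,p(m)\}.\tag{13}$$

*Second construction.* Suppose that $p(r)\ge1$. Put $d=\lfloor r/2\rfloor$ and $\theta=1/(9\sqrt{p(r)})$. Take a maximal $\theta\sqrt d$-separated set $y_1,\dots,y_M$ in $[-1,1]^d$. A ball of radius $\theta\sqrt d$ has volume at most $(2\pi e\theta^2)^{d/2}$, so $M\ge(3\sqrt{p(r)})^d$.

Let $u_k=(y_k,-y_k)/r$, with a zero appended if $r$ is odd. Then
$$u_k\in Q,\qquad\|u_k\|\le r^{-1/2},\qquad\|u_k-u_l\|^2\ge\frac1{162\,r\,p(r)}\quad(k\ne l).$$
Put $p=1$ and
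$$R=\frac{\psi(1/(2\sqrt r))}{64},\qquad z_k=R\sqrt r\,u_k,\qquad T_k(z)=\epsilon+\tfrac12\langle u_k,z\rangle-\tfrac14\langle u_k,z_k\rangle.$$

Since $\|z_k\|\le R$ and $\varphi(64t)/t$ is nondecreasing, $\nabla\Phi_{64}(z_k)\in[0,u_k/2]$. Also $\nabla T_k=u_k/2$ and $T_k(z_k)\ge\epsilon$, so (12) holds. From $R\ge\rho(r)/128$ we get
$$T_k(z_k)-T_l(z_k)=\frac{R\sqrt r}4\|u_k-u_l\|^2\ge\frac\epsilon{512\cdot162}>2\sigma.$$
Lemma 6.2(ii) yields the conclusion for
$$N\le c\gamma^{-2}r\log(1+p(r)).\tag{14}$$

*Comparison with $\Theta$.* Let $m$ attain the maximum defining $\Theta$. If $m\le r/8$, use (13). Otherwise put $\tau=8m/r>1$. By (3) and (4), $L(m)\le Cr\log(2\tau)$ and $p(m)\le8p(r)/\sqrt\tau$. Hence
$$\Theta\le Cr\sup_{\tau\ge1}\,\log(2\tau)\min\{1,p(r)/\sqrt\tau\}\le Cr\log(1+p(r)).$$
If $p(r)\ge1$, use (14). If $p(r)<1$, use (13) with $m'=\max\{1,\lfloor r/8\rfloor\}\le m$, for which $L(m')\ge cr$ and $\min\{1,p(m')\}\ge p(r)$. □

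For fixed $n$, $r$ and $\varphi$, let $N^*(\epsilon)$ be the least sample size for which some estimator is within $\epsilon$ of $E^w$, with probability at least $2/3$, on every problem satisfying $(A_1)$–$(A_3)$.

**Corollary 6.1.** *Let $n\ge r\ge2$ and $\varphi(t)=\mu t^{q-1}$ with $q\ge2$. Suppose that $\gamma=\mu\epsilon^{q-1}\le c_q$. If $q>2$, or if $q=2$ and $r\le1/\gamma$, then*
$$N^*(\epsilon)\asymp_q\gamma^{-2}\Theta,$$
*with $\Theta$ given by (5). If $q=2$ and $r>1/\gamma$, then*
$$c\,\gamma^{-3}\log(2r\gamma)\le N^*(\epsilon)\le C\gamma^{-3}\log(2r\gamma)\log^2(1/\gamma).$$
*All the upper bounds are attained by the SAA set $E_N^w$.*

*Proof.* Apply Theorem 4.1 with $\epsilon/3$ and Theorem 6.1 with $2^{20}\epsilon$. By (5), these substitutions change $\gamma^{-2}\Theta$ only by factors bounded in terms of $q$. □

## 7. An Illustrative Example

The problems of Section 6 depend on $\epsilon$. We now show that the logarithm in Corollary 4.1 is needed for a single problem with $n=r=2$.

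Let $\xi$ be uniform on $[0,1]$, and let $\beta_k(\xi)\in\{-1,1\}$, $k\ge1$, be the independent signs given by its binary digits. On $S=[0,1]\times[-1,1]$, put
$$g(z,s,\xi)=\sup_{k\ge1}\Big(\frac zk-\frac1{2k^2}-\beta_k(\xi)s\Big),$$
$$F^1=\frac15\Big(\frac{z^2+s^2}2+g\Big),\qquad F^2=F^1-\frac25z,\qquad F^0=-s.$$
The hypotheses $(A_1)$–$(A_3)$ hold with $\varphi(t)=t/10$.

**Proposition 7.1.** *For this problem, almost surely, for all large $N$,*
$$\frac14\sqrt{\frac{\log N}N}\le V-V_N\le\mathbb H(E_N^w,E^w)\le C\sqrt{\frac{\log N}N}.$$

*Proof.* The last inequality is Corollary 4.1. The middle one holds because $F^0$ is deterministic and $1$-Lipschitz. By symmetry in $s$, we have $E^w\subset\{s=0\}$ and $V=0$.

At $(1/k,0)$, the $k$-th affine piece of $g$ exceeds the $l$-th, for $l\ne k$, by
$$\tfrac12(1/k-1/l)^2\ge1/(8k^4).$$
The pieces have a common Lipschitz constant. Hence, if $|s|<1/(16k^4)$, then $g$ coincides with its $k$-th piece near $(1/k,s)$, for every $\xi$.

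Put $s_{k,N}=P_N\beta_k$. If $|s_{k,N}|<1/(16k^4)$, the gradient of $\hat f_\lambda$ for $\lambda=(1-1/k,1/k)$ vanishes at $(1/k,s_{k,N})$. This point then belongs to $E^w_N$, and $V_N\le-s_{k,N}$.

By Hoeffding's inequality, this condition fails for some $k\le N^{1/10}$ with probability at most $2N^{1/10}\exp(-N^{1/5}/512)$.

The normal approximation of binomial tails is asymptotically exact for standardized deviations $o(N^{1/6})$ [9, Section VII.6]. So the event $s_{k,N}\ge\frac14\sqrt{\log N/N}$ has probability $N^{-1/32+o(1)}$. These events are independent in $k$, and the probability that none occurs for $k\le N^{1/10}$ is at most $\exp(-N^{1/10-1/32+o(1)})$.

Both probabilities of failure are summable in $N$, and the Borel-Cantelli lemma gives the first inequality. □

In particular, $\sqrt N\,\mathbb H(E_N^w,E^w)$ and $\sqrt N\,(V-V_N)$ tend to infinity almost surely. Central limit theorems at the scale $N^{-1/2}$, such as those of [11, 14], therefore cannot extend to all Lipschitz, strongly convex problems.
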